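# ITERATION BOUNDS FOR CIRCULANT PRECONDITIONED MINRES ON NONSYMMETRIC TOEPLITZ MATRICES WITH SINGULAR GENERATING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pestana and Wathen showed that a real nonsymmetric Toeplitz system can be solved by reversing its rows and applying MINRES with an absolute value circulant preconditioner. Their convergence theorem assumes a splitting into identity, low rank and small norm terms, and its constant depends on the outlying eigenvalues.

We bound the number of iterations, in exact arithmetic, without such a splitting. Let the generating function be a piecewise Lipschitz function, bounded away from zero, times finitely many power singularities of real orders greater than $-1$. Its jumps and winding number are unrestricted. With a circulant built from samples of its modulus, MINRES reduces the preconditioned residual by a factor $\tau$ in $O(\log(n\kappa_n/\tau))$ iterations whenever the dimension $n$ is large and the condition number $\kappa_n$ is finite. An example with polynomially bounded $\kappa_n$ shows that order $\log n$ iterations can be necessary. If no zero has odd integer order, and the argument of the generating function stays within a fixed angle less than $\pi/2$ of a continuous periodic function, the number of iterations is bounded independently of $n$. For a randomly shifted circulant we obtain an explicit superlinear bound, in terms of two Toeplitz determinants, for every nonsingular real Toeplitz matrix.

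**Key words.** circulant preconditioner, MINRES, ill-conditioned Toeplitz matrix, Toeplitz determinant

**AMS subject classifications.** 65F08, 65F10, 15B05, 47B35

**1. Introduction.** A linear system

$$(1.1)\quad A_nx=b$$

with a nonsingular Toeplitz matrix $A_n\in\mathbb R^{n\times n}$ becomes symmetric when it is multiplied by the exchange matrix $Y_n$. Pestana and Wathen [24] proposed solving the reordered system by MINRES, preconditioned by the absolute value $|C_n|$ of a circulant. Each step costs $O(n\log n)$ operations. Their main result [24, Propositions 2 and 3] assumes that

$$(1.2)\quad C_n^{-1}A_n=I+R+E,\qquad \operatorname{rank}(R)\le K,\qquad \|E\|_2\le\epsilon,$$

and gives a convergence factor of $2\epsilon+\epsilon^2$ per two steps, after one step for each outlying eigenvalue. The constant in that bound depends on where the outliers lie, so more information is needed to count iterations. A second difficulty appears when the generating function $f$ of $A_n$ has singularities. The available estimates of $K$ then grow with $n$ [22], and at a jump the number of outliers itself can grow [29].

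The asymptotic eigenvalue distribution of $Y_nA_n$ and of its preconditioned versions is now known [11, 20], but it leaves $o(n)$ eigenvalues uncontrolled. Convergence rates independent of $n$ have been proved when the values of $f$ lie in a sector of the right half-plane, with the symmetric part of $A_n$ or an approximation to it as preconditioner [15, 23]. Hon, Serra-Capizzano and Wathen [14] obtain optimal complexity for a class of ill-conditioned problems by combining circulants with band-Toeplitz factors, which can match zeros of integer order. For polynomially conditioned matrices, $O(\log n)$ conjugate gradient steps on the preconditioned normal equations suffice if $f$ is continuous and has no zeros [8], or if its zeros come from a polynomial factor [7]. Hermitian indefinite problems are treated in [6].

Zeros of fractional order are difficult even when $f\ge0$. The circulants of [9] are analysed for even orders. Noutsos, Serra-Capizzano and Vassalos [21] handle one zero of any positive order at the origin by a sine transform preconditioner, and they list the extension to circulants as a problem for further research.

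Here we analyse the method of [24] for complex-valued $f$ with finitely many jumps and finitely many algebraic zeros or integrable poles of any real order, the remaining factor being piecewise Lipschitz and bounded away from zero. Our main results are Theorems 9 and 10. The first shows that $O(\log(n\kappa_n/\tau))$ iterations suffice for a tolerance $\tau$, where $\kappa_n=\kappa_2(A_n)$. The second removes the dependence on $n$ and $\kappa_n$ when no zero has odd integer order and the argument of $f$ satisfies a condition that still allows the values of $f$ to surround the origin. Proposition 11 shows that the logarithmic growth cannot be removed in general. The main device is to estimate determinants instead of counting outliers. The same approach gives a bound with explicit constants under (1.2) (Proposition 2), and a bound for a randomized preconditioner that needs only integrability of $f$ and $\log|f|$ (Theorem 4).

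Throughout, $A_n$ is real and arithmetic is exact. The preconditioners of Sections 4 and 5 use values of $|f|$, and the constants in Section 5 depend on $f$.

**2. Preliminaries.** We write $z=e^{i\theta}$ and let $\int h$ denote the mean of a $2\pi$-periodic function $h$ over a period. The Fourier coefficients of $h$ are $h_j=\int hz^{-j}$, and $T_n(h)=(h_{j-l})_{j,l=0}^{n-1}$. Thus $A_n=T_n(f)$. Generating functions are assumed integrable and nonzero almost everywhere, and we put

$$w=|f|,\qquad u=f/|f|.$$

If $f$ has real Fourier coefficients then $w$ is even, so $T_n(w)$ is real, symmetric positive definite and commutes with $Y_n$.

Let $\varphi(\theta)=n^{-1/2}(e^{-il\theta})_{l=0}^{n-1}$ and $\theta_j=2\pi j/n$. For each shift $t$ the vectors $\varphi(\theta_j+t)$, $0\le j<n$, are orthonormal, and we define

$$C_n(h,t)=\sum_{j=0}^{n-1}h(\theta_j+t)\,\varphi(\theta_j+t)\varphi(\theta_j+t)^*.$$

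This is a circulant if $t=0$, and is diagonally similar to a circulant otherwise. Identify $x\in\mathbb C^n$ with $p_x=\sum_l x_lz^l$ in the space $\mathcal P_n$ of polynomials of degree less than $n$. Then

$$y^*T_n(h)x=\int h\,p_x\overline{p_y},\qquad x^*C_n(h,t)x=\frac1n\sum_j (h|p_x|^2)(\theta_j+t).$$

The function $J_w=\varphi^*T_n(w)^{-1}\varphi$ is a positive trigonometric polynomial of degree less than $n$. Since $T_n(h)=n\int h\varphi\varphi^*$,

$$(2.1)\quad \operatorname{tr}\big(T_n(w)^{-1}T_n(h)\big)=n\int J_wh,\qquad \operatorname{tr}\big(T_n(w)^{-1}C_n(h,t)\big)=\sum_j(J_wh)(\theta_j+t).$$

In particular $\int J_ww=1$.

The matrix $T_n(w)$ was proposed as an ideal preconditioner by Pestana [23]. We use it only in the analysis, through

$$M_n(f)=T_n(w)^{-1/2}T_n(f)T_n(w)^{-1/2},\qquad \Delta_n(f)=-\log|\det M_n(f)|.$$

If $\Pi$ is the orthogonal projection of $L^2(w)$ onto $\mathcal P_n$, then $M_n(f)$ represents the map $p\mapsto\Pi(up)$ in an orthonormal basis of $\mathcal P_n$. Hence $\|M_n(f)\|_2\le1$ and $\Delta_n(f)\ge0$. We compare positive definite matrices by the log-determinant divergence

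$$D(P,T)=\operatorname{tr}(T^{-1}P)-n-\log\det(T^{-1}P)\ge0.$$

Two forms of the strong Szegő theorem are needed. If $w\ge0$, both $w$ and $\log w$ are integrable, and $G(w)=\exp\int\log w$, then

$$(2.2)\quad 0\le\log\det T_n(w)-n\log G(w)\le\sum_{j\ge1}j\,|(\log w)_j|^2,$$

because the middle expression increases with $n$ to the right-hand side [27]. If $h$ is complex-valued and $\sum_j|j||h_j|^2<\infty$, then by [17] (see also [10, (1.9)])

$$(2.3)\quad \det T_n(e^h)=\exp\Big(nh_0+\sum_{j\ge1}jh_jh_{-j}\Big)(1+o(1)).$$

MINRES for $Y_nA_nx=Y_nb$, with a Hermitian positive definite preconditioner $P$, minimizes $\|P^{-1/2}Y_nr_k\|_2$, where $r_k=b-A_nx_k$. We call this the preconditioned residual norm. Its relative size after $k$ steps, for the worst initial residual, is exactly [12, 13]

$$\rho_k=\min_{\deg p\le k,\ p(0)=1}\ \max_j|p(\lambda_j)|,$$

where $\lambda_1,\dots,\lambda_n$ are the real eigenvalues of $P^{-1}Y_nA_n$.

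**3. MINRES bounds from determinants.** We first bound $\rho_{2k}$ by the spread of the numbers $\log|\lambda_j|$. For $1\le k<n$ and $t\in\mathbb R^n$, let

$$s_k(t)=\max_{|I|=k+1}\ \frac{2}{k(k+1)}\sum_{i,j\in I,\ i<j}|t_i-t_j|.$$

This is a permutation invariant seminorm, so it is monotone under majorization [1, Chapter II]. It vanishes on constant vectors, and

$$(3.1)\quad s_k(t)\le\frac2k\|t\|_1,\qquad s_k(t)\le\sqrt{\frac2k}\,\|t\|_2,\qquad s_k(t)\le\Big(1+\frac1k\Big)\|t\|_\infty.$$

The first bound is the triangle inequality. The second follows from the Cauchy–Schwarz inequality and $\sum_{i<j}(t_i-t_j)^2\le(k+1)\sum t_i^2$, with sums over $I$. For the third, convexity reduces us to $t_i=\pm\|t\|_\infty$, and then at most $(k+1)^2/4$ pairs contribute.

The interpolation step in the next proof goes back to Greenbaum [12].

LEMMA 1. *If $t_j=\log|\lambda_j|$ and $1\le k<n$, then $\rho_{2k}\le(2\sinh s_k(t))^k$.*

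*Proof.* We use polynomials $p(\lambda)=q(\lambda^2)$ with $q$ real, $\deg q\le k$ and $q(0)=1$. If the numbers $\mu_j=\lambda_j^2$ take at most $k$ values then $\rho_{2k}=0$. Otherwise choose any $k+1$ distinct values, with Lagrange basis polynomials $\ell_i$, and set

$$q=\sum_i\operatorname{sgn}(\ell_i(0))\,\ell_i\Big/\sum_i|\ell_i(0)|.$$

Since $|1-\mu_i/\mu_j|\,|1-\mu_j/\mu_i|=4\sinh^2(t_i-t_j)$, at each chosen point

$$|q|=\Big(\sum_i|\ell_i(0)|\Big)^{-1}\le\prod_i|\ell_i(0)|^{-\frac1{k+1}}=\prod_{i<j}(2\sinh|t_i-t_j|)^{\frac2{k+1}}\le(2\sinh s_k(t))^k.$$

The last step uses the concavity of $\log\sinh$. Thus any $k+1$ of the convex constraints $|q(\mu_j)|\le(2\sinh s_k(t))^k$ can be met together. The admissible $q$ form an affine space of dimension $k$, so by Helly's theorem all the constraints can be met together. $\square$

Before leaving (1.2), we record what the lemma gives under that hypothesis.

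PROPOSITION 2. *Let $C_n$ be a nonsingular real circulant, $0<\epsilon<1$ and $n>2K$. Suppose that at most $K$ singular values of $C_n^{-1}A_n$ exceed $1+\epsilon$ and at most $K$ are less than $1-\epsilon$, as is the case if (1.2) holds. Then, for $P=|C_n|$ and $k\ge1$,*

$$\rho_{2k}\le\Big[2\sinh\Big(\frac{k+1}{k}\operatorname{artanh}\epsilon+\frac{2K}{k}\log\kappa_2(C_n^{-1}A_n)\Big)\Big]^k.$$

*Proof.* We may assume $k<n$, since otherwise $\rho_{2k}=0$. As observed in [24], $|C_n|^{-1}Y_nA_n$ is an orthogonal matrix times $C_n^{-1}A_n$. By Weyl's majorant theorem [1], $(\log|\lambda_j|)$ is therefore majorized by $t=(\log\sigma_j(C_n^{-1}A_n))$.

Write $t=t'+t''$, where $t'_j$ is the point of $[\log(1-\epsilon),\log(1+\epsilon)]$ nearest to $t_j$. This interval has half-length $\operatorname{artanh}\epsilon$. It contains at least one $t_j$, so $\|t''\|_1\le K\log\kappa_2(C_n^{-1}A_n)$. Now apply (3.1) and Lemma 1. $\square$

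REMARK 1. As $k\to\infty$ the bracket tends to $2\epsilon/\sqrt{1-\epsilon^2}$, which is smaller than $2\epsilon+\epsilon^2$ whenever the latter is less than one. The condition number of $C_n$, which enters [24, Proposition 5], does not appear.

The next bound needs no clustering hypothesis. It is a relative, for indefinite matrices, of Kaporin's trace and determinant bound for conjugate gradients [18]. The divergence $D$ has also been used to design preconditioners for positive definite systems [2].

PROPOSITION 3. *Let $f$ have real Fourier coefficients, let $A_n=T_n(f)$ be nonsingular and let $P$ be Hermitian positive definite. With $\mathcal E=D(P,T_n(w))+\Delta_n(f)$,*

$$(3.2)\quad \rho_{2k}\le\Big(\frac{25\,\mathcal E}{k}\Big)^{k/2},\qquad k\ge1.$$

*Proof.* We may assume $k<n$. Put $B=P^{-1/2}T_n(w)^{1/2}$. Since $Y_n$ commutes with $T_n(w)$,

$$(3.3)\quad P^{-1/2}Y_nA_nP^{-1/2}=B\,Y_nM_n(f)\,B^*,$$

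and the singular values of this Hermitian matrix are the $|\lambda_j|$. Let $t_j=2\log\sigma_j(B)$. By Horn's product inequalities [1], $(\log|\lambda_j|)$ is majorized by $t+(\log\sigma_j(M_n(f)))$. The second vector has 1-norm $\Delta_n(f)$.

Next, $D:=D(P,T_n(w))=\sum_j\delta_j$ with $\delta_j=e^{-t_j}-1+t_j$. We have $\delta_j\ge t_j^2/(2+|t_j|)$. For $t_j<0$ this follows from $\delta_j\ge t_j^2/2$, and for $t_j\ge0$ it is the inequality $e^{-t_j}\ge(2-t_j)/(2+t_j)$. Hence $|t_j|\le\delta_j+\sqrt{2\delta_j}$, so $t=t'+t''$ with $\|t'\|_1\le D$ and $\|t''\|_2^2\le2D$.

With $y=\sqrt{\mathcal E/k}$, (3.1) and Lemma 1 give

$$\rho_{2k}\le\big(2\sinh(2y^2+2y)\big)^k.$$

If $y\le1/5$, convexity gives $2\sinh(2y^2+2y)\le2\sinh(2.4y)\le10y\sinh(0.48)\le5y$. If $y>1/5$, (3.2) holds because $\rho_{2k}\le1$. $\square$

Since $25e<68$, it follows that

$$(3.4)\quad \rho_{2k}\le\tau\quad\text{whenever}\quad k\ge\max\{68\,\mathcal E,\ 2\log(1/\tau)\}.$$

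**4. Using shifted circulant preconditioners in MINRES.** To apply (3.2) we must estimate $\mathcal E$. If the sampling grid is shifted at random, its expectation can be found exactly. Shifted grids were used by Potts and Steidl [25] to avoid zeros of $f$, and decompositions of Toeplitz matrices into shifted circulants appear in [5].

THEOREM 4. *Let $f$ have real Fourier coefficients, let $f$ and $\log|f|$ be integrable, and let $A_n=T_n(f)$ be nonsingular. Put*

$$\mathcal E_n(f)=\log\frac{(\det T_n(|f|))^2}{|\det A_n|\,G(|f|)^n}.$$

*Choose $t$ uniformly in $[0,2\pi/n)$ and take $P=|C_n(f,t)|$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$\rho_{2k}\le\Big(\frac{25\,\mathcal E_n(f)}{\delta k}\Big)^{k/2}\quad\text{for all }k\ge1.$$

*If $f=e^h$, where the $h_j$ are real and $\sum_j|j|h_j^2<\infty$, then $A_n$ is nonsingular for large $n$ and $\mathcal E_n(f)\to\frac12\sum_{j\in\mathbb Z}|j|h_j^2$.*

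*Proof.* The matrix $P=C_n(w,t)$ is positive definite for almost every $t$. Its expectation is $n\int w\varphi\varphi^*=T_n(w)$, and the expectation of $\log\det P$ is $n\log G(w)$. Hence $D(P,T_n(w))$ has expectation $\log\det T_n(w)-n\log G(w)$, and the nonnegative quantity $\mathcal E$ has expectation $\mathcal E_n(f)$. Markov's inequality and Proposition 3 prove the first claim.

For the second, apply (2.3) to $h$ and to $\operatorname{Re}h$. This gives

$$\mathcal E_n(f)\to\sum_{j\ge1}j\Big(\frac{(h_j+h_{-j})^2}{2}-h_jh_{-j}\Big)=\frac12\sum_{j\ge1}j\,(h_j^2+h_{-j}^2).\qquad\square$$

REMARK 2. Every nonsingular real Toeplitz matrix is generated by a nonzero trigonometric polynomial, so the first part applies to all such matrices. In the second part neither $f$ nor $1/f$ need be bounded, and the limiting bound does not involve the condition number. The shifted preconditioner is in general complex.

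**5. Extension to zeros, poles and jumps.** We now turn to singular generating functions, for which we use a real circulant and no randomization. Here $|\theta-\eta|$ is distance on the circle. The letter $c$ denotes positive constants that depend only on the functions concerned, $\asymp$ denotes equality up to such constants, and $n$ is sufficiently large.

DEFINITION 5. *The class $\mathcal F$ consists of the functions*

$$f(\theta)=g(\theta)\prod_{r=1}^m|e^{i\theta}-e^{i\xi_r}|^{\gamma_r},$$

*where $m\ge1$, the points $\xi_r$ are distinct on the circle, the orders $\gamma_r>-1$ are real and may be zero, and $g$ is complex-valued, bounded away from zero and Lipschitz on each open arc between consecutive points $\xi_r$.*

For $f\in\mathcal F$ our preconditioner is

$$(5.1)\quad P_n=\sum_{j=0}^{n-1}\omega_j\,\varphi(\theta_j)\varphi(\theta_j)^*,\qquad \omega_j=\begin{cases}n^{-\gamma_r}&\text{if }|\theta_j-\xi_r|<1/n,\\ |f(\theta_j)|&\text{if there is no such }r.\end{cases}$$

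This is the absolute value of the circulant that samples $f$, with at most $m$ eigenvalues replaced, in the spirit of the improved circulants of [28]. When $f$ has real Fourier coefficients we take the set $\{\xi_r\}$ to be symmetric about zero, so that $P_n$ is real.

To analyse $P_n$ we replace $w=|f|$ by its local geometric mean

$$v(\theta)=\exp\Big(\frac n{2\pi}\int_{\theta-\pi/n}^{\theta+\pi/n}\log w(\eta)\,d\eta\Big).$$

By construction $G(v)=G(w)$, and $\det C_n(v,t)=G(w)^n$ for every $t$. The mean of $\log|\eta-\xi|$ over $|\eta-\theta|\le\pi/n$ is $\log(|\theta-\xi|+1/n)+O(1)$, and so

$$(5.2)\quad v(\theta)\asymp\prod_r(|\theta-\xi_r|+1/n)^{\gamma_r}.$$

In particular $v(\eta)\le c\,v(\theta)(1+n|\theta-\eta|)^{\nu-1}$, where $\nu=1+\sum_r|\gamma_r|$.

Let $d(\theta)=\min_r|\theta-\xi_r|$, so that $|(\log w)'|\le c/d$ almost everywhere. If $d(\theta)\ge4\pi/n$ and $|\theta-\eta|\le d(\theta)/2$, it follows that

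$$\Big|\log\frac{v(\eta)}{v(\theta)}\Big|\le\frac{c|\theta-\eta|}{d(\theta)},\qquad \Big|\log\frac{w(\theta)}{v(\theta)}\Big|\le\frac{c}{n\,d(\theta)}.$$

For all other pairs $\theta,\eta$ we have $1+nd(\theta)\le c(1+n|\theta-\eta|)$. Where $|\theta-\xi_r|<4\pi/n$ we have $v\asymp n^{-\gamma_r}$ and $w/v\asymp(n|\theta-\xi_r|)^{\gamma_r}$, with $\gamma_r>-1$. Together these facts give

$$(5.3)\quad |v(\eta)-v(\theta)|\le c\,v(\theta)\frac{(1+n|\theta-\eta|)^\nu}{1+nd(\theta)}\quad\text{for all }\theta,\eta,$$

$$(5.4)\quad \int\frac{|w-v|}{v}\le\frac{c\log n}{n},\qquad \Big|\log\frac{\omega_j}{v(\theta_j)}\Big|\le\frac{c}{1+nd(\theta_j)}.$$

We also fix a smooth even real function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $N\ge1$ the kernel $\Phi_N=\sum_j\chi(j/N)z^j$ has mean one, and Poisson summation gives

$$(5.5)\quad |\Phi_N(\theta)|\le cN(1+N|\theta|)^{-\nu-2}.$$

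Inequalities like the following are known for doubling weights [19]. We include a short proof.

LEMMA 6. *Let $w\in\mathcal F$ be nonnegative. Then, uniformly in $t$,*

$$C_n(v,t)\le c\,T_n(v),\qquad T_n(v)\le c\,T_n(w).$$

*Consequently $P_n\le c\,T_n(w)$, $J_v\le c/v$ and $J_w\le c/v$.*

*Proof.* For $p\in\mathcal P_n$ we have $p=\Phi_n*p$. The Cauchy–Schwarz inequality, (5.2) and (5.5) give

$$(|p|^2v)(\theta)\le cn\int_{-\pi}^{\pi}\frac{(|p|^2v)(\eta)}{(1+n|\theta-\eta|)^{2}}\,d\eta.$$

Averaging over $\theta=\theta_j+t$ proves the first inequality.

The same estimate gives $|p|^2v\le cn\int|p|^2v$. Hence, for a small fixed $\epsilon>0$, the set where $d<\epsilon/n$ carries at most half of $\int|p|^2v$. Off this set $v\le cw$ by (5.2), which proves the second inequality.

The bound on $P_n$ follows from (5.4). For the bounds on $J_v$ and $J_w$, invert the matrix inequalities and evaluate the quadratic forms at $\varphi(\theta)$, choosing $t$ so that $\theta$ is a grid point. $\square$

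We can now estimate the first part of $\mathcal E$.

LEMMA 7. *Let $w\in\mathcal F$ be nonnegative. Then*

$$(5.6)\quad G(w)^n\le\det T_n(w)\le n^cG(w)^n,\qquad D(P_n,T_n(w))\le c\log n.$$

*Proof.* The lower bound is in (2.2). The function $\log w$ is the sum of a function of bounded variation and multiples of $\log|z-e^{i\xi_r}|$, so its Fourier coefficients are $O(1/|j|)$. Local averaging gives $|(\log v)_j|\le c|j|^{-1}\min\{1,n/|j|\}$ for $j\ne0$. Then (2.2) yields $\log\det T_n(v)\le n\log G(w)+c\log n$. Since $D(T_n(w),T_n(v))\ge0$, we obtain from (2.1), Lemma 6 and (5.4) that

$$\log\det T_n(w)-\log\det T_n(v)\le n\int J_v\,(w-v)\le c\log n.$$

This proves the determinant bound.

Now let $q=\Phi_{n/2}*v$, a trigonometric polynomial of degree at most $n$. By (5.3), (5.5) and Lemma 6, $J_w|q-v|\le c/(1+nd)$. The mean of $1/(1+nd)$ is $O(n^{-1}\log n)$, both over the circle and over the $2n$ points $\pi j/n$. These two means agree for $J_wq$, whose degree is less than $2n$. Using (5.4) and $\int J_ww=1$, we find

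$$\frac1{2n}\sum_{j=0}^{2n-1}(J_wv)(\pi j/n)=\int J_wq+O\Big(\frac{\log n}n\Big)=1+O\Big(\frac{\log n}n\Big).$$

By (2.1), therefore,

$$D(C_n(v,0),T_n(w))+D(C_n(v,\pi/n),T_n(w))=\sum_{j=0}^{2n-1}(J_wv)(\pi j/n)-2n+2\log\frac{\det T_n(w)}{G(w)^n}\le c\log n.$$

Both terms on the left are nonnegative, so each is at most $c\log n$. Finally, by (5.4) and Lemma 6, replacing the eigenvalues $v(\theta_j)$ by $\omega_j$ changes the first term by at most $c\sum_j(1+nd(\theta_j))^{-1}\le c\log n$. $\square$

The second part of $\mathcal E$ depends on the phase $u=f/|f|$. We begin with phases for which there are $\delta>0$ and a continuous, real, $2\pi$-periodic function $\psi$ with

$$(5.7)\quad \operatorname{Re}(ue^{-i\psi})\ge\delta\quad\text{almost everywhere.}$$

For $f\in\mathcal F$ this holds if $u(\xi_r+)\ne-u(\xi_r-)$ for all $r$ and $u$ has winding number zero when its jumps are bridged by the shorter arcs. Indeed, $u$ then has a periodic argument whose jumps are smaller than $\pi$, and subtracting a narrow sawtooth at each jump gives $\psi$.

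For $w=1$, the first conclusion below is the classical stability of finite sections for locally sectorial symbols [4].

LEMMA 8. *Let $f\in\mathcal F$, not necessarily with real Fourier coefficients, satisfy (5.7). Then $\sigma_{\min}(M_n(f))$ is bounded away from zero for large $n$, and $\Delta_n(f)\le c\log n$.*

*Proof.* Norms and inner products of polynomials are those of $L^2(w)$. After decreasing $\delta$ we may take $\psi$ to be a trigonometric polynomial, so that $\psi=\operatorname{Im}S$ for a polynomial $S$ in $z$. Scaled Taylor polynomials of $e^{S}$ and $e^{-S}$ then give polynomials $F_1,F_2$ in $z$ with

$$\operatorname{Re}(u\overline{F_1})\ge1,\qquad \operatorname{Re}(uF_2)\ge1.$$

Suppose that, along a subsequence, $p_n\in\mathcal P_n$ satisfies $\|p_n\|=1$ and $\|\Pi(up_n)\|\to0$. Let $W$ be an outer function in the Hardy space $H^2$ with $|W|^2=w$. Passing to a further subsequence, $Wp_n$ converges weakly to some $y\in H^2$, and $\int uy\overline{Wq}=0$ for every polynomial $q$. The functions $Wq$ are dense in $H^2$ by Beurling's theorem. Hence $\int u\overline{F_1}|y|^2=0$, and so $y=0$. Since $W$ does not vanish at the origin, each fixed coefficient of $p_n$ tends to zero.

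Let $\tilde p_n$ be $p_n$ with its first $\deg F_2$ coefficients set to zero. Then $\|\tilde p_n-p_n\|\to0$ and $\overline{F_2}\tilde p_n\in\mathcal P_n$, so

$$\|\tilde p_n\|^2\le\operatorname{Re}\langle u\tilde p_n,\overline{F_2}\tilde p_n\rangle=\operatorname{Re}\langle\Pi(u\tilde p_n),\overline{F_2}\tilde p_n\rangle\to0.$$

This contradiction proves the first claim. It follows that

$$(5.8)\quad \Delta_n(f)\le c\sum_j\big(1-\sigma_j(M_n(f))^2\big)=c\,\|(I-\Pi)u\Pi\|_F^2,$$

where $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

Let $h$ be $2+\operatorname{Re}u$ or $2+\operatorname{Im}u$, so that $1\le h\le3$ and $wh^{\pm1}\in\mathcal F$. Take an orthonormal eigenbasis $q_j$ of the map $p\mapsto\Pi(hp)$ on $\mathcal P_n$. Its eigenvalues $\mu_j$ lie in $[1,3]$, their product is $\det T_n(wh)/\det T_n(w)$, and $(h-\mu_j)q_j=(I-\Pi)hq_j$. By Taylor's theorem,

$$\log h\le\log\mu_j+\frac{h-\mu_j}{\mu_j}-\frac{(h-\mu_j)^2}{18}.$$

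Integrating against $|q_j|^2w$ and summing over $j$ gives

$$\operatorname{tr}(\Pi(\log h)\Pi)+\frac1{18}\|(I-\Pi)h\Pi\|_F^2\le\log\frac{\det T_n(wh)}{\det T_n(w)}.$$

The same argument for $1/h$, without the quadratic term, gives

$$-\operatorname{tr}(\Pi(\log h)\Pi)\le\log\frac{\det T_n(w/h)}{\det T_n(w)}.$$

Add these inequalities and use (5.6) with $G(wh)G(w/h)=G(w)^2$. The result is $\|(I-\Pi)h\Pi\|_F^2\le c\log n$ for both choices of $h$, and (5.8) completes the proof. $\square$

Any other phase in the class can be reduced to (5.7) by multiplying $f$ by a trigonometric polynomial. This leads to our first main result.

THEOREM 9. *Let $f\in\mathcal F$ have real Fourier coefficients. There are constants $c$ and $n_0$ such that, if $n\ge n_0$ and $A_n=T_n(f)$ is nonsingular with condition number $\kappa_n$, MINRES with the preconditioner (5.1) satisfies*

$$\rho_{2k}\le\Big(\frac{c\log(n\kappa_n)}{k}\Big)^{k/2},\qquad k\ge1.$$

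*In particular, $O(\log(n\kappa_n/\tau))$ iterations reduce the preconditioned residual by a factor $\tau\in(0,1)$, for every right-hand side.*

*Proof.* By Proposition 3, (3.4) and Lemma 7, it is enough to show that $\Delta_n(f)\le c\log(n\kappa_n)$.

Let $Q(z)=\prod(z-e^{i\xi_r})$, the product being over those $r$ with $u(\xi_r+)=-u(\xi_r-)$. The phase of $Q$ changes sign at exactly these points, so the phase of $Qf$ has no jump of angle $\pi$. Let $l$ be its winding number, with jumps bridged by the shorter arcs. Then $f_1=z^{-l}Qf$ belongs to $\mathcal F$ and satisfies (5.7). Since the zeros of $Q$ lie on the unit circle, $G(|f_1|)=G(w|Q|^2)=G(w)$.

Put $L=\deg Q+|l|$, $n'=n-L$ and $l_\pm=\max\{\pm l,0\}$. Let $B_1,B_2$ be the $n\times n'$ matrices of the maps $p\mapsto z^{l_-}Qp$ and $p\mapsto z^{l_+}p$ from $\mathcal P_{n'}$ to $\mathcal P_n$. Then

$$B_2^*A_nB_1=T_{n'}(f_1),\qquad B_1^*T_n(w)B_1=T_{n'}(w|Q|^2),\qquad B_2^*T_n(w)B_2=T_{n'}(w).$$

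The matrices $V_i=T_n(w)^{1/2}B_i(B_i^*T_n(w)B_i)^{-1/2}$ have orthonormal columns. If $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $M_n(f)$, it follows that

$$\prod_{j=1}^{n'}\sigma_j\ge|\det(V_2^*M_n(f)V_1)|=\frac{e^{-\Delta_{n'}(f_1)}\det T_{n'}(|f_1|)}{\big(\det T_{n'}(w|Q|^2)\det T_{n'}(w)\big)^{1/2}}\ge n^{-c},$$

by Lemma 8 and (5.6).

It remains to bound the last $L$ singular values, and $L$ does not depend on $n$. Each is at least $\sigma_{\min}(A_n)/\|T_n(w)\|_2$. This is at least $c/(n\kappa_n)$, because $\|T_n(w)\|_2\le n\int w$ and $\|A_n\|_2$ is bounded away from zero for large $n$. Hence $\Delta_n(f)\le c\log(n\kappa_n)$. $\square$

REMARK 3. By (5.2) and (5.4), $\kappa_2(P_n)\le n^c$. The iteration count in Theorem 9 therefore also holds for the Euclidean norms of the residual and of the error.

Our second main result identifies problems for which the convergence rate is independent of $n$, even though $A_n$ may be ill conditioned.

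THEOREM 10. *Let $f\in\mathcal F$ have real Fourier coefficients and satisfy (5.7), and suppose that no $\gamma_r$ is an odd integer. Let $l_r$ be the integer nearest to $\gamma_r/2$ and put $\ell=\sum_rl_r$. There are constants $0<c_1<c_2$ such that, for all large $n$, every eigenvalue of $P_n^{-1}Y_nA_n$ has modulus at least $c_1$, and at most $2\ell$ have modulus greater than $c_2$. Consequently,*

$$\rho_{4\ell+2k}\le2\Big(\frac{c_2-c_1}{c_2+c_1}\Big)^k,\qquad k\ge0.$$

*Proof.* In (3.3), $\sigma_{\min}(B)$ is bounded away from zero by Lemma 6, and so is $\sigma_{\min}(M_n(f))$ by Lemma 8. This gives $c_1$.

Let $Q(z)=\prod_r(z-e^{i\xi_r})^{l_r}$ and $w_0=w/|Q|^2$. All orders of $w_0$ lie in $(-1,1)$, so $w_0$ and $1/w_0$ belong to $\mathcal F$ and are Muckenhoupt $A_2$ weights. By the theorem of Hunt, Muckenhoupt and Wheeden [16], the Fourier projections $S_n$ onto $\mathcal P_n$ are uniformly bounded on $L^2(1/w_0)$. Let $v_0$ be the local geometric mean of $w_0$. That of $1/w_0$ is then $1/v_0$.

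For $q\in\mathcal P_n$ put $s=S_n(qw_0)$. Then

$$\int|q|^2w_0=\int q\bar s=\frac1n\sum_j(q\bar s)(\theta_j)\le\Big(\frac1n\sum_j(|q|^2v_0)(\theta_j)\Big)^{1/2}\Big(\frac1n\sum_j\frac{|s|^2}{v_0}(\theta_j)\Big)^{1/2}.$$

By Lemma 6 for $1/w_0$, the square of the last factor is at most $c\int|s|^2/w_0\le c\int|q|^2w_0$. Therefore

$$\int|q|^2w_0\le\frac cn\sum_j(|q|^2v_0)(\theta_j).$$

Apply this to $q=Qp_x$ with $p_x\in\mathcal P_{n-\ell}$. By (5.2) and (5.4), $(|Q|^2v_0)(\theta_j)\le c\,\omega_j$. Since $\|M_n(f)\|_2\le1$, we obtain

$$|x^*Y_nA_nx|\le x^*T_n(w)x\le c_2\,x^*P_nx$$

on a subspace of codimension $\ell$. By the Courant–Fischer theorem, at most $\ell$ eigenvalues exceed $c_2$ and at most $\ell$ are less than $-c_2$.

For the residual bound, take the Chebyshev polynomial of degree $k$ for $[c_1^2,c_2^2]$ in the variable $\lambda^2$, normalized at zero. Multiply it by $1-\lambda^2/\lambda_j^2$ for each outlier $\lambda_j$. These factors have modulus at most one when $|\lambda|\le c_2$. $\square$

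Under these hypotheses, a fixed reduction of the preconditioned residual costs $O(n\log n)$ operations once the samples of $|f|$ are available. The case $f\ge0$ gives a circulant counterpart of the result of [21], with several zeros in arbitrary positions, for all orders other than odd integers.

**6. Examples.** We illustrate the results on problems that can be treated analytically. The shifted Grünwald discretization of a fractional derivative of order $1<\gamma<2$ has generating function $-z^{-1}(1-z)^\gamma$. Its argument on $(0,2\pi)$ is $(\gamma/2-1)(\theta-\pi)$, so Theorem 10 applies with $\psi=0$. The theorem still applies after multiplication by $e^{ia\sin\theta}$ for any real $a$, although for large $a$ the values then lie in no half-plane. It also covers $(2-2\cos\theta)(1+i\theta)$, $|\theta|<\pi$, for which growing iteration counts with the absolute value of the optimal circulant are reported in [23, Example 5.1].

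The dense test matrix of [24] has $f=|\theta|e^{i\theta}$, $|\theta|\le\pi$. Here the zero has order one and the phase has winding number one. We have $T_{n+1}(w)=\frac\pi2(I-N)$, where $N_{jl}=4/(\pi^2(j-l)^2)$ for odd $j-l$ and $N_{jl}=0$ otherwise. The row sums of $N$ are less than one, so the Neumann series shows that the corner entry of $T_{n+1}(w)^{-1}$ is at least $\frac2\pi(N+N^2)_{0n}\ge cn^{-2}$.

Now $A_n$ is $T_{n+1}(w)$ without its last row and first column. Cramer's rule and (2.2) give $|\det A_n|\ge cn^{-2}G(w)^n$, and then $\mathcal E=O(\log n)$ by Lemma 7. Thus $O(\log(n/\tau))$ iterations suffice for this matrix with the preconditioner (5.1).

Our last example shows that the logarithmic growth in Theorem 9 does occur, and that (5.7) cannot be omitted from Theorem 10.

PROPOSITION 11. *Let $f(\theta)=e^{i\beta(\theta-\pi)}$ on $(0,2\pi)$ with $\beta=3/4$, so that $P_n=I$. Then $\kappa_n=O(n^{9/16})$, and there is $c>0$ such that $\rho_k>1/2$ whenever $n$ is large and $k\le c\log n$.*

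*Proof.* The entries of $A_n$ are $f_j=\sin(\pi\beta)/(\pi(\beta-j))$. We have $\|A_n\|_2\le1$ and $|\det A_n|\asymp n^{-\beta^2}$ [10, Theorem 1.1], which gives the bound on $\kappa_n$. Let $A=(f_{j-l})_{j,l\ge0}$, a contraction on $\ell^2$, and let $H=Y_nA_n$.

We first find a small eigenvalue. The function $y=(1-z)^{\beta-1}$ has coefficients $y_0=1$ and $y_j=O(j^{-\beta})$. Since $f=(1-z)^\beta(1-\bar z)^{-\beta}$, the product $\bar fy=-\bar z(1-\bar z)^{\beta-1}$ has only negative frequencies, and so $A^Ty=0$. Truncating $y$ shows that $\sigma_{\min}(A_n)=O(n^{-1/4})$. Hence $H$ has an eigenvalue $\lambda_0=O(n^{-1/4})$.

Next, since $|f|=1$, we have $A^TA=I-\Gamma^2$, where

$$\Gamma=\frac{\sin\pi\beta}{\pi}\Big(\frac1{j+l+1+\beta}\Big)_{j,l\ge0}.$$

This generalized Hilbert matrix has purely absolutely continuous spectrum [26]. Let $\mu$ be the symmetrization about zero of the spectral measure of $(A^TA)^{1/2}$ at the first unit vector $e_0$. It is an absolutely continuous probability measure on $[-1,1]$, so its density is bounded below on a set of positive measure. Write $\|p\|_1$ for the sum of the moduli of the coefficients of a polynomial $p$. Remez's inequality [3] gives $a\in(0,1)$ such that

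$$(6.1)\quad \int_{-1}^1p^2\,d\mu\ge a^k\|p\|_1^2$$

for all $k\ge1$ and all real $p$ of degree at most $k$.

We now compare the moments of $\mu$ with those of $H$. The operators $A$ and $A^T$ are bounded in the norm $(\sum_j(1+j)^{1/2}|x_j|^2)^{1/2}$. Indeed, the discrete Hilbert transform is bounded for this $A_2$ weight [16], and they differ from multiples of it by Toeplitz matrices with entries $O((1+|j-l|)^{-2})$.

A product of $j$ factors $A$ or $A^T$, each possibly truncated, therefore maps $e_0$ to a vector whose entries with index at least $n-1$ have Euclidean norm at most $c^jn^{-1/4}$. Moreover,

$$e_0^TH^{2l}e_0=e_0^T(A_n^TA_n)^le_0,\qquad e_0^TH^{2l+1}e_0=e_{n-1}^TA_n(A_n^TA_n)^le_0.$$

Remove the truncations one at a time in the first formula, and bound the second directly. This gives a constant $\Lambda\ge1$ with

$$(6.2)\quad \Big|e_0^TH^je_0-\int_{-1}^1\lambda^j\,d\mu\Big|\le\Lambda^jn^{-1/4},\qquad j\ge0.$$

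Suppose that a real polynomial $p$ of degree at most $k$ has $p(0)=1$ and $|p|\le1/2$ on the spectrum of $H$. By (6.1) and (6.2),

$$a^k\|p\|_1^2\le\tfrac14+\Lambda^{2k}n^{-1/4}\|p\|_1^2.$$

If $k\le c\log n$ with $c$ small enough and $n$ is large, this forces $\|p\|_1\le a^{-k/2}\le n^{1/8}$. But then

$$\tfrac12\le|p(0)-p(\lambda_0)|\le\|p\|_1|\lambda_0|=O(n^{-1/8}),$$

which is false for large $n$. $\square$

**7. Conclusions.** Determinant estimates give iteration bounds for the circulant preconditioned MINRES method without any assumed splitting of the preconditioned matrix. For large nonsingular real Toeplitz matrices generated by a function in $\mathcal F$, the circulant (5.1) needs $O(\log(n\kappa_n/\tau))$ iterations, whatever the orders of the zeros, the jumps and the winding number. For polynomially conditioned problems and a tolerance of $1/2$, the resulting order $\log n$ is attained by this method. Under the phase condition (5.7), and with no zero of odd integer order, the number of iterations is bounded independently of $n$.

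We have not determined whether zeros of odd order must be excluded from this last statement. Nor does Proposition 11 rule out faster convergence with some other circulant.
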